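# A Short Convergence Proof for Ball Approximation Methods for Projection on a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin's methods project a point onto a set in $R^n$, defined by finitely many continuously differentiable strictly convex inequalities, through a sequence of projections onto intersections of balls. We give a short proof of Lin's convergence theorem under its original conditions on the balls. The proof applies one lemma about line segments twice. It needs no Lagrange multipliers, no stability theorem for the subproblem and no continuity of the step length. Under Slater's condition, the same argument also shows that accumulation points are optimal for a convex objective with differentiable convex constraints.

**Keywords:** Projection, Ball approximation, Feasible direction, Convergence.
**AMS Subject Classification:** 65K05, 90C25, 90C30

## 1 Introduction

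We consider the projection of a given point $a\in R^n$ onto a nonempty convex set $E=\cap_{i=1}^m E_i$:

$$\begin{array}{ll}\text{Minimize} & f(x):=\|x-a\|^2\\ \text{subject to} & x\in E_i:=\{x \mid g_i(x)\le 0\},\quad i=1,2,\ldots,m,\end{array}\tag{1}$$

where the functions $g_i:R^n\to R$ are strictly convex and continuously differentiable. The methods of [Lin, 2003], which extend those of [Lin, Han, 2004] for ellipsoids, replace each $E_i$ by a ball, project $a$ onto the intersection of the balls, and then step back into $E$. The main result of [Lin, 2003], Theorem 3.7, states that under Slater's condition the iterates converge to the solution of Problem (1). Our purpose is to prove this theorem more simply.

We know of two earlier analyses for general constraints. The proof in [Lin, 2003] rests on seven lemmas. It establishes the continuity of the step length, invokes a theorem of parametric optimization to pass to a limiting subproblem, and compares two Karush-Kuhn-Tucker systems. Theorem 6.1 of [Hager, Phan, 2009] treats a convex objective, with the longest feasible step. Its proof avoids the continuity of the step length. It still shows that a limit of subproblem solutions solves the limiting subproblem, and it then needs multipliers for that problem, an expansion of its Lagrangian and a comparison of optimality conditions.

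Our proof never solves a limiting subproblem. We compare the solution of each actual subproblem with one point on the segment from the current iterate to the solution of Problem (1). The lemma that makes this comparison legitimate is symmetric in $E$ and the balls, so it also keeps the step length away from zero.

The ingredients have clear predecessors. Lin observes that $E$ and the intersection of the balls have the same feasible directions, and shows in Lemma 3.1 of [Lin, 2003] that a short step toward a Slater point enters the interior of every ball. Hager and Phan use the fact that such interior points stay in nearby balls. Our fixed-step argument for the line search is essentially their (6.7)–(6.10), and is typical of feasible direction methods such as [Topkis, Veinott, 1967]. What we add is the symmetric lemma and the direct comparison, which together make the rest of both proofs unnecessary.

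Section 2 states the algorithms and Section 3 contains the whole proof. Section 4, which is not needed for Lin's theorem, carries the argument over to the setting of Hager and Phan. The norm is Euclidean, $\mathrm{int}(S)$ and $\partial S$ are the interior and boundary of a set $S$, and $p$ is the unique solution of Problem (1).

## 2 The Class of Algorithms

### 2.1 Ball Approximation

For each $i$ we are given mappings $c_i:E_i\to R^n$ and $\gamma_i:E_i\to(0,\infty)$. For $x\in E_i$ they define the ball

$$B_i(x):=\{w \mid \|w-c_i(x)\|\le\gamma_i(x)\}.$$

The conditions of [Lin, 2003] are the following.

**R1.** The mappings $c_i$ and $\gamma_i$ are continuous.

**R2.** Every $x\in\mathrm{int}(E_i)$ lies in $\mathrm{int}(B_i(x))$.

**R3.** Every $x\in\partial E_i$ lies in $\partial B_i(x)$ and satisfies $x-c_i(x)=\lambda_i\nabla g_i(x)$, where $\lambda_i>0$ is a constant.

For $x\in E$ put $B(x):=\cap_{i=1}^m B_i(x)$. This set is compact and convex, and it contains $x$ by R2 and R3.

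### 2.2 Description of the Algorithms

Fix $\beta\in(0,1]$ and $x^0\in E$. Given $x^k\in E$, an iteration has three steps.

(i) Let $y^k$ minimize $f$ over $B(x^k)$.

(ii) Let $\sigma_k:=\max\{t\in[0,1] \mid x^k+t(y^k-x^k)\in E\}$. Choose $s_k\in[\beta\sigma_k,\sigma_k]$ and set $v^k:=x^k+s_k(y^k-x^k)$, which is a point of $E$.

(iii) Choose any $x^{k+1}\in E$ with $f(x^{k+1})\le f(v^k)$.

This scheme includes every algorithm in Lin's class. In Lin's notation, $T(x^k,y^k)=x^k+\sigma_k(y^k-x^k)$. Lin takes $s_k=\sigma_k=1$ when $y^k\in E$, and otherwise takes $v^k$ between $T(x^k,y^k)$ and $\beta T(x^k,y^k)+(1-\beta)x^k$, which is Step (ii). (Lin's final summary transposes the arguments of $T$; we follow the definition of $T$ and the text preceding that summary.) Lin's $x^{k+1}$ is a feasible point of the segment $[v^k,a]$, so it satisfies Step (iii).

## 3 Convergence Analysis

We begin with the decrease achieved by one iteration.

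**Lemma 3.1** *If $t\in[0,1]$ and $x^k+t(y^k-x^k)\in E$, then*

$$f(x^{k+1})\le f\big(x^k+\beta t(y^k-x^k)\big).$$

**Proof:** The segment $[x^k,y^k]$ lies in $B(x^k)$, so the convex function $s\mapsto f(x^k+s(y^k-x^k))$ attains its minimum over $[0,1]$ at $s=1$. It is therefore nonincreasing on $[0,1]$. The claim follows from $\beta t\le\beta\sigma_k\le s_k$ and $f(x^{k+1})\le f(v^k)$. Q.E.D.

The next lemma says that a short step from $x$ toward another point of either $E$ or $B(x)$ lands in both sets, even after a small perturbation.

**Lemma 3.2** *Let $u^k\to x$ in $E$ and $z^k\to z$ in $R^n$, where $z\in E\cup B(x)$ and $z\ne x$. Then there is $t\in(0,1)$ such that*

$$u^k+t(z^k-u^k)\in E\cap B(u^k)\quad\text{for all large }k.$$

**Proof:** For each $i$ consider the differentiable strictly convex functions

$$\varphi_i(t):=g_i(x+t(z-x)),\qquad \psi_i(t):=\|x+t(z-x)-c_i(x)\|^2-\gamma_i(x)^2 .$$

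We claim that both are negative for all small $t>0$.

If $x\in\mathrm{int}(E_i)$, then $\varphi_i\le0$ near $0$, so $\varphi_i(0)<0$ by strict convexity. Also $\psi_i(0)<0$ by R2, and the claim follows.

If $x\in\partial E_i$, then $\varphi_i(0)=0$, and R3 gives $\psi_i(0)=0$ and $\psi_i'(0)=2\lambda_i\varphi_i'(0)$. Since $z\in E\cup B(x)$, one of the two functions is nonpositive at $t=1$. By strict convexity its derivative at $0$ is negative. Hence both derivatives are negative, and the claim follows again.

Fix $t\in(0,1)$ at which all $2m$ functions are negative. By R1 and the continuity of the $g_i$, these strict inequalities persist when $(x,z)$ is replaced by $(u^k,z^k)$ with $k$ large. Q.E.D.

We obtain Lin's theorem by applying Lemma 3.2 twice.

**Theorem 3.3** *Let the $g_i$ be strictly convex and continuously differentiable, and let R1–R3 hold. Then, for every $x^0\in E$ and $\beta\in(0,1]$, the sequences $\{x^k\}$, $\{v^k\}$ and $\{y^k\}$ converge to the solution $p$ of Problem (1).*

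**Proof:** Lemma 3.1 with $t=0$ shows that $f(x^k)$ is nonincreasing, and $f(y^k)\le f(x^k)$ by Step (i). Thus $\{(x^k,y^k)\}$ is bounded. Since $v^k\in[x^k,y^k]$, it suffices to show that every accumulation point $(x,y)$ of this sequence equals $(p,p)$.

Let $k$ run through a subsequence along which $(x^k,y^k)\to(x,y)$. Then $x\in E$, $f(y)\le f(x)$, and $y\in B(x)$ by R1. By monotonicity, $f(x)\le f(x^{k+1})$ for all $k$.

Suppose $y\ne x$. Lemma 3.2 with $u^k=x^k$ and $z^k=y^k$ gives $t\in(0,1)$ such that $x^k+t(y^k-x^k)\in E$ for large $k$. Passing to the limit in Lemma 3.1, we get

$$f(x)\le f\big(x+\beta t(y-x)\big).$$

This is impossible, because $f$ is strictly convex and $f(y)\le f(x)$. Hence $y=x$.

Suppose $p\ne x$. Lemma 3.2 with $u^k=x^k$ and $z^k=p$ gives $t\in(0,1)$ such that $x^k+t(p-x^k)\in B(x^k)$ for large $k$. By Step (i), $f(y^k)\le f(x^k+t(p-x^k))$, and in the limit

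$$f(x)=f(y)\le f\big(x+t(p-x)\big).$$

This is impossible, because $f$ is strictly convex and $f(p)\le f(x)$. Hence $x=y=p$. Q.E.D.

## 4 Minimizing a convex function

The brevity of the argument does not depend on the special objective. In this section $f:R^n\to R$ is any convex function, the $g_i:R^n\to R$ are convex and differentiable, and $X$ is a closed convex set. We start from $x^0\in X\cap E$, let $y^k$ be any minimizer of $f$ over $X\cap B(x^k)$ in Step (i), and require $x^{k+1}\in X\cap E$ in Step (iii). Lemma 3.1 remains true, since $[x^k,y^k]\subset X\cap B(x^k)$.

**Theorem 4.1** *In this setting, suppose that R1–R3 hold and that some $\bar z\in X$ satisfies $g_i(\bar z)<0$ for all $i$. Then every accumulation point of $\{x^k\}$ minimizes $f$ over $X\cap E$.*

**Proof:** We first check that Lemma 3.2 still holds for $z\neq x$, provided that either $z\in B(x)$ or $g_i(z)<0$ for all $i$. The strict convexity of $g_i$ was used in two places.

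- It gave $g_i(x)<0$ for $x\in\mathrm{int}(E_i)$. This now holds because $x=\theta\bar z+(1-\theta)w$ for some $w\in E_i$ and $\theta\in(0,1)$.
- It gave $\varphi_i'(0)<0$ for $x\in\partial E_i$ and $z\in E$. When $g_i(z)<0$, this now follows from $\varphi_i'(0)\le\varphi_i(1)-\varphi_i(0)=g_i(z)$.

Let $x^k\to x$ along a subsequence. As before, $f(x)\le f(x^{k+1})$ for all $k$. By R1 the balls $B_1(x^k)$ are uniformly bounded along the subsequence, so we may assume that $y^k\to y\in B(x)$.

Suppose $x$ is not optimal. Moving a better feasible point slightly toward $\bar z$, we find $z\in X$ with $f(z)<f(x)$ and $g_i(z)<0$ for all $i$. Lemma 3.2 gives $t\in(0,1)$ with $x^k+t(z-x^k)\in X\cap B(x^k)$ for large $k$. By Step (i),

$$f(y)\le f(x+t(z-x))<f(x).$$

In particular $y\ne x$. Lemma 3.2 with $z^k=y^k$ and Lemma 3.1 now give $t'\in(0,1)$ with

$$f(x)\le f(x+\beta t'(y-x))<f(x),$$

a contradiction. Q.E.D.

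The case $\beta=1$, $x^{k+1}=v^k$ contains Theorem 6.1 of [Hager, Phan, 2009]. That theorem also assumes that $f$ is differentiable, that $X\cap E$ is compact, that $\bar z$ lies in the relative interior of $X$, and that the gradients of active constraints are bounded away from zero.

## 5 Comments and Future Research

The proof of Theorem 3.3 does not invoke Slater's condition. The gain in generality is slight, since with strictly convex constraints the condition fails only when $E$ is a single point. In Theorem 4.1 the condition cannot be omitted. For the constraints $x_2\le0$ and $-x_2\le0$ in $R^2$, the two balls at a feasible point meet only at that point, and the iteration can stay at any starting point.

Our argument uses compactness and gives no rate of convergence. A quantitative form of Lemma 3.2, under stronger regularity of the $g_i$ and of the ball mappings, would be a natural first step toward one.

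## References

[1] W.W. Hager and D.T. Phan, (2009) An ellipsoidal branch and bound algorithm for global optimization, SIAM Journal on Optimization, vol. 20, pp. 740-758. (Theorem and equation numbers refer to arXiv:0912.1673.)

[2] A. Lin, (2003) A class of methods for projection on a convex set, Advanced Modeling and Optimization, vol. 5, nr. 3.

[3] A. Lin and S.-P. Han, (2004) A class of methods for projection on the intersection of several ellipsoids, SIAM Journal on Optimization, vol. 15, pp. 129-138.

[4] D.M. Topkis and A.F. Veinott, Jr., (1967) On the convergence of some feasible direction algorithms for nonlinear programming, SIAM Journal on Control, vol. 5, pp. 268-279.
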